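# Mean Field Games with state constraints: echoes of singularities in the mean field

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a first order Mean Field Game with state constraints, the acceleration of an agent jumps on reaching or leaving the boundary. We ask whether averaging over the population removes these jumps. For smooth nonlocal costs and equilibria with nondegenerate trajectories, we show that singularities of the mean field travel between the times at which agents leave and regain the boundary, and become at least four derivatives weaker at each step. If moreover no agent leaves the boundary, a compactly supported $C^k$ initial density gives a value function of class $C^{k+6}$ in space near the interior points of the population's support. Both gains are optimal. We also construct a planar monotone game with $C^\infty$ data whose unique solution is singular at a set of times that is dense in an interval.

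## 1. Introduction

Mean Field Games (MFG), introduced by Lasry and Lions [13] and by Huang, Malhamé and Caines [11], describe equilibria among a continuum of small agents. In the deterministic case, the value function $u$ of an agent and the distribution $m(t)$ of the population are formally related by

$$
\begin{cases}-\partial_tu+H(x,Du)=F(x,m(t)),\\ \partial_tm-\operatorname{div}(m\,D_pH(x,Du))=0,\\ m(0)=m_0,\qquad u(T,x)=G(x,m(T)).\end{cases}\tag{1.1}
$$

Here the agents must remain in the closure of a bounded domain $\Omega\subset\mathbb R^n$. Constraints of this kind occur in models of wealth distribution [1], where a positive mass of agents accumulates on the boundary.

Cannarsa and Capuani [6] constructed equilibria as measures on admissible paths, and called the associated pairs $(u,m)$ mild solutions. With Cardaliaguet, they obtained mild solutions for which $m$ is Lipschitz in time and optimal paths are $C^{1,1}$ [7]. In [8] the three authors proved that $u$ is semiconcave with a fractional modulus, that the first equation in (1.1) holds pointwise on the support of $m$, and that the second holds with a continuous velocity field. Later work treats long time behaviour [9], semiconcavity up to the boundary [10, 15], and singularities caused by obstacles [2, 3]. We know of no result on higher derivatives for the constrained game.

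Suppose that $L$ is smooth and that $F$ and $G$ are smooth and nonlocal. Without constraints, the mean field $F(x,m(t))$ is then $C^\infty$ in time for every $m_0$, because trajectories are two derivatives smoother than the force that drives them. With constraints this argument stops at $C^{1,1}$. Indeed, the acceleration jumps at the *junctions*, the times at which an agent reaches or leaves $\partial\Omega$. Different agents have different junctions, however. *Does a smooth initial density average the jumps out?*

We answer this question for *regular* equilibria. These are the equilibria in which $m_0$ has a $C^k$ density with compact support in $\Omega$, and every agent's trajectory satisfies quadratic growth and strict complementarity (Definition 3.1). In particular, isolated tangential contacts and nonunique minimizers are excluded.

The first arrival of an agent at the boundary is always averaged out, so only the later junctions matter. A time is *critical* if it is a critical value of a later junction, viewed as a function of the initial position. Two times are *linked* if they are later junctions of the same agent. Let $d(t)$ be the least number of links joining $t$ to a critical time, and let $\operatorname{reg}(t)$ be the number of continuous derivatives of the moments of $m$ near $t$. We prove (Theorem 4.1) that

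$$
\operatorname{reg}(t)\ \ge\ \min\{k+3,\ 4d(t)+1\}.\tag{1.2}
$$

At interior points of the support of $m$, the value function has three more derivatives in space than the mean field has at the agent's future junctions. Hence, if no agent leaves the boundary, $u$ is six derivatives smoother than the initial density. The number six is optimal in every dimension (Proposition 4.1).

The number four is optimal too. A singularity at one time can produce a weaker copy of itself, an *echo*, at the linked times. Since agents anticipate, echoes travel backward as well as forward, and they can fill an interval. Theorem 5.1 gives a monotone game in a convex planar domain, with $L=|v|^2/2$ and $C^\infty$ costs and initial density, whose mean field is piecewise $C^r$ for every $r$ but is $C^\infty$ on no subinterval of a certain interval $I$. Its value function is $C^\infty$ on no open subset of $I\times\Omega$. The first singularity in this example comes from agents who leave the boundary simultaneously, and we do not claim that the example is stable under perturbations.

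The proofs start from the necessary conditions of [7] and the sensitivity relation of [8]. The shooting argument of Section 3 is classical in substance; see Malanowski and Maurer [14] and Bonnans and Hermant [5]. We add a sharp count of derivatives for costs that are rough in time. Discontinuities that weaken as they propagate are familiar from delay equations [4] and from the work of Rauch and Reed [16] on semilinear hyperbolic systems. Our density argument uses the standard coding of an iterated function system [12].

Section 2 collects the assumptions and the known results that we need. Section 3 studies a single regular trajectory. Section 4 proves (1.2), and Section 5 constructs the example. A lemma on the second variation is proved in the Appendix.

## 2. Preliminaries

### 2.1. Assumptions and equilibria

The set $\Omega\subset\mathbb R^n$ is bounded and open, with $C^\infty$ boundary. We fix $b\in C^\infty(\mathbb R^n)$ that is negative in $\Omega$ and equals the oriented distance from $\partial\Omega$ near $\partial\Omega$. We assume the following.

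**(L)** $L\in C^\infty(\mathbb R^n\times\mathbb R^n)$, with $C^{-1}I\le D^2_{vv}L\le CI$ and $\|D^2_{vx}L\|\le C(1+|v|)$.

**(D)** $F(x,m)=\mathcal F\big(x,\int K(x,x')\,m(dx')\big)$, where $K:\mathbb R^{2n}\to\mathbb R^\ell$ and $\mathcal F$ are $C^\infty$. The function $G$ has the same form.

Set $H(x,p)=\sup_v\{-\langle p,v\rangle-L(x,v)\}$. An absolutely continuous curve is *admissible* if it stays in $\overline\Omega$. Given a flow of measures $m$, put $g=G(\cdot,m(T))$ and

$$
J_t[\gamma]=\int_t^T\big[L(\gamma,\dot\gamma)+F(\gamma,m(s))\big]ds+g(\gamma(T)),\qquad u(t,x)=\min_{\gamma(t)=x}J_t[\gamma],
$$

where the minimum is over admissible curves. An *equilibrium* is a probability measure $\eta$ on admissible curves, with time marginals $m(t)$ and $m(0)=m_0$, that is concentrated on optimal trajectories. By [7], there is an equilibrium for which $m$ is Lipschitz in the Kantorovich–Rubinstein distance. Except in uniqueness statements, we consider only such equilibria.

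### 2.2. Necessary conditions

Write $\zeta=(x,p)$ and introduce the vector fields

$$
X^0(t,\zeta)=\big(-D_pH,\ D_xH-D_xF(x,m(t))\big),\qquad E(\zeta)=(0,Db(x)).
$$

Let $\gamma$ be optimal on $[t_0,T]$, let $p=-D_vL(\gamma,\dot\gamma)$, and let $\zeta=(\gamma,p)$. The *contact set* of $\gamma$ is $\{t:\gamma(t)\in\partial\Omega\}$. By [7, Theorem 3.1], $\zeta$ is Lipschitz, is bounded independently of the initial point, and satisfies

$$
\dot\zeta=X^0(t,\zeta)-\lambda(t)E(\zeta),\qquad p(T)=Dg(\gamma(T))+\beta\,Db(\gamma(T)).\tag{2.1}
$$

Here $\lambda$ is bounded and vanishes off the contact set, and $\beta\ge0$ vanishes if $\gamma(T)\in\Omega$. Moreover, $u$ is Lipschitz, and by [8, Theorem 3.1] $p(t_0)$ is a supergradient of $u(t_0,\cdot)$:

$$
p(t_0)\in D_x^+u(t_0,\gamma(t_0)).\tag{2.2}
$$

We let vector fields act on functions of $\zeta$ by differentiation. For $x$ near $\partial\Omega$, define

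$$
\mathcal N=\langle Db,D_pH\rangle,\qquad \Lambda=\frac{X^0\mathcal N}{E\mathcal N},\qquad X^1=X^0-\Lambda E .
$$

The denominator $E\mathcal N=\langle D^2_{pp}H\,Db,Db\rangle$ is positive. Since $X^1b=-\mathcal N$ and $X^1\mathcal N=0$, the field $X^1$ is tangent to the smooth manifold $\mathcal G=\{b=\mathcal N=0\}$.

The height $h=-b(\gamma)\ge0$ satisfies $\dot h=\mathcal N(\zeta)$. Thus $\mathcal N(\zeta)=0$ at contact times in $(t_0,T)$, which forces $\lambda=\Lambda(t,\zeta)$ almost everywhere on the contact set. So $\zeta$ follows $X^0$ in $\Omega$ and $X^1$ on $\partial\Omega$. In particular, optimal trajectories are uniformly $C^{1,1}$.

### 2.3. Regularity in time

**Definition 2.1.** For $t\in[0,T]$, let $\operatorname{reg}(t)$ be the supremum of the integers $r$ such that all the functions $s\mapsto\int\psi\,dm(s)$, $\psi\in C^\infty(\mathbb R^n)$, are $C^r$ on a common neighborhood of $t$ in $[0,T]$.

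The uniform $C^{1,1}$ bound gives $\operatorname{reg}\ge1$. We say that a function of $(t,\zeta)$ is *of type $r$* if its derivatives $\partial_t^i\partial_\zeta^\alpha$ exist and are continuous for $i\le r$ and all $\alpha$. For $\iota=0,1$, we write $\Phi^\iota_{s,t}$ for the local flow of $X^\iota$ from time $s$ to time $t$.

**Lemma 2.1.** *Let $\operatorname{reg}(\bar t)\ge r$. For $t$ near $\bar t$, the fields $X^0,X^1$ are of type $r$. For any fixed $\tau$, the maps $\Phi^\iota_{\tau,t}$ and $\Phi^\iota_{t,\tau}$ are of type $r+1$ there.*

*Proof.* By the Banach–Steinhaus theorem, the derivatives $m^{(i)}(t)$, $i\le r$, are locally equicontinuous families of functionals on $C^\infty(\mathbb R^n)$. Hence $\langle m^{(i)}(t),\partial_x^\alpha K(x,\cdot)\rangle$ is jointly continuous, which gives the first claim. The flows are of type $0$ by smooth dependence on initial data. The second claim follows by induction from

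$$
\partial_t\Phi^\iota_{\tau,t}=X^\iota(t,\Phi^\iota_{\tau,t}),\qquad \partial_t\Phi^\iota_{t,\tau}=-D_\zeta\Phi^\iota_{t,\tau}\,X^\iota(t,\cdot).\qquad∎
$$

When both times vary, we apply the lemma to $\Phi^\iota_{s,t}=\Phi^\iota_{\tau,t}\circ\Phi^\iota_{s,\tau}$.

## 3. Sensitivity of regular trajectories

**Definition 3.1.** An optimal trajectory $\gamma$ on $[t_0,T]$ is *regular* if the following hold.

**(R1)** There is $c>0$ such that $J_{t_0}[\tilde\gamma]\ge J_{t_0}[\gamma]+c\int|\dot{\tilde\gamma}-\dot\gamma|^2$ for every admissible $\tilde\gamma$ with the same initial point.

**(R2)** The contact set consists of finitely many disjoint closed intervals of positive length, on which $\Lambda(t,\zeta(t))>0$, and possibly of the isolated point $T$, in which case $\mathcal N(\zeta(T))\neq0$.

**(R3)** If $\gamma(T)\in\partial\Omega$, then $\beta>0$.

The intervals in (R2) are the *boundary arcs*, and the complementary intervals are the *free arcs*. Their endpoints in $(t_0,T)$ are the *junctions* $s_1<s_2<\cdots$. Each junction is an entry or an exit.

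Condition (R1) implies that the minimizer is unique. It holds automatically when $\Omega$ is convex, $L=|v|^2/2$, and $F,G$ are convex in $x$. If $t_1\in[t_0,T)$ is not a junction, then the restriction of a regular trajectory to $[t_1,T]$ is regular, as one sees by concatenating competitors with $\gamma$.

**Theorem 3.1.** *Let $\gamma$ be regular on $[t_0,T]$, and let $\Sigma$ be whichever of $\Omega$ and $\partial\Omega$ contains $x_0=\gamma(t_0)$. Let $r\ge1$ be an integer with $\operatorname{reg}(s_j)\ge r$ for every junction. For $x\in\Sigma$ near $x_0$ there is exactly one optimal trajectory $\gamma_x$ from $(t_0,x)$, and it has the same sequence of arcs as $\gamma$. Moreover, near $x_0$:*

1. *the junctions $s_j(x)$ are of class $C^{r+1}$;*
2. *$x\mapsto\zeta_x(t)$ is of class $C^{r+2}$ whenever $t$ is not a junction of $\gamma$;*
3. *if $\Sigma=\Omega$, then $u(t_0,\cdot)$ is of class $C^{r+3}$.*

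### 3.1. Proof of Theorem 3.1

We first check that the arcs persist.

**Lemma 3.1.** *For $x\in\Sigma$ near $x_0$, every optimal trajectory $\gamma_x$ has the same sequence of arcs as $\gamma$. As $x\to x_0$, its junctions converge to those of $\gamma$, and $\zeta_x\to\zeta$ uniformly.*

*Proof.* Uniform convergence follows from the uniform Lipschitz bound on $\zeta_x$ and the uniqueness of $\gamma$. Hence contacts of $\gamma_x$ occur only near contacts of $\gamma$.

Consider an interval slightly larger than a boundary arc of $\gamma$. On it, $h_x=-b(\gamma_x)$ satisfies $\ddot h_x\ge c_0>0$ where $h_x>0$, and $\ddot h_x=0$ almost everywhere else. So $h_x$ is convex there, and its zero set is connected. On any subinterval of length $\varepsilon$ without zeros, $\max h_x\ge c_0\varepsilon^2/8$. The zero set therefore converges to the boundary arc.

If the arc contains $t_0$, then $h_x(t_0)=0$ because $x\in\Sigma$. If $\gamma(T)\in\partial\Omega$, then (R3) gives $p_x(T)\ne Dg(\gamma_x(T))$, so $h_x(T)=0$. Finally, if $T$ is an isolated contact, then $\dot h_x<0$ near $T$, so it remains isolated. ∎

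Using the multipliers of $\gamma$, set $\tilde f(t,x,v)=L(x,v)+F(x,m(t))+\lambda(t)b(x)$ and $\tilde g=g+\beta b$. Then (2.1) reads

$$
p=-D_v\tilde f,\qquad\dot p=-D_x\tilde f,\qquad p(T)=D\tilde g.\tag{3.1}
$$

With derivatives evaluated along $\gamma$, the second variation is

$$
\mathcal Q(\xi)=\int_{t_0}^TD^2_{(x,v)}\tilde f\,\big[(\xi,\dot\xi),(\xi,\dot\xi)\big]dt+\langle D^2\tilde g\,\xi(T),\xi(T)\rangle .
$$

**Lemma 3.2.** *Let $\xi$ be Lipschitz, with $\xi(t_0)=0$ and $\langle Db(\gamma),\xi\rangle=0$ on the contact set. Then $\mathcal Q(\xi)\ge2c\int|\dot\xi|^2$.*

The proof is in the Appendix.

*Proof of Theorem 3.1.*

*Step 1: the shooting system.* Let $\omega=(p_0,s_1,s_2,\dots,\beta)$, omitting $\beta$ if $\gamma(T)\in\Omega$. Start from $(x,p_0)$ and follow $\Phi^0$ and $\Phi^1$ in the same order as $\zeta$ does, switching at the times $s_j$. Let $S(x,\omega)=0$ be the system formed by:

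- the terminal condition in (2.1);
- $b=\mathcal N=0$ at each entry;
- $\mathcal N=0$ at $t_0$, if $\Sigma=\partial\Omega$;
- $b=0$ at $T$, if $T$ is an isolated contact.

The terminal condition has as many components as $p_0$. Each component of the contact set contributes equally many further equations and unknowns, so the system is square. By Lemma 2.1, $S$ is $C^{r+1}$. By Lemma 3.1, every optimal trajectory from $x$ gives a zero of $S(x,\cdot)$ close to the parameter of $\gamma$.

*Step 2: linearization.* Vary $(x,\omega)$ at a zero of $S$, and let $(\xi,\pi)(t)$ be the variation of $\zeta(t)$ at fixed $t$. On each arc it is transported by the differential of the flow. Since $X^0-X^1=\Lambda E$, at a junction we have

$$
(\xi,\pi)(s_j+)-(\xi,\pi)(s_j-)=\mu_jE,\qquad \mu_j=\pm\Lambda(s_j,\zeta(s_j))\,\delta s_j,\tag{3.2}
$$

with the plus sign at entries. At an entry, the total variation of $\zeta(s_j)$ is $(\xi,\pi)(s_j+)+X^1\delta s_j$. As $X^1$ is tangent to $\mathcal G$, the linearized entry conditions say that $(\xi,\pi)(s_j+)$ is tangent to $\mathcal G$.

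Use the $\mu_j$ as unknowns in place of the $\delta s_j$. The coefficients of the linearized system then involve only the maps $D_\zeta\Phi^\iota$ along the arcs, and smooth functions of $\beta$ and of the endpoints of the arcs in phase space. In particular, the factors $\Lambda(s_j,\zeta(s_j))$, which are only $C^r$, have disappeared.

*Step 3: invertibility.* Consider an element of the kernel of $D_\omega S$ at $\gamma$. By (3.2), $\xi$ is continuous and piecewise $C^1$. It vanishes at $t_0$. It is tangent to $\partial\Omega$ on the contact set, because $\Phi^1$ preserves $\mathcal G$.

Linearizing (3.1) gives $\pi=-D^2_{vx}\tilde f\,\xi-D^2_{vv}\tilde f\,\dot\xi$, together with

$$
\dot\pi=-D^2_{xx}\tilde f\,\xi-D^2_{xv}\tilde f\,\dot\xi,\qquad \pi(T)=D^2\tilde g\,\xi(T),
$$

where the last two identities hold up to multiples of $Db$ on the contact set. These multiples and the jumps of $\pi$ are orthogonal to $\xi$. Integrating $\frac d{dt}\langle\pi,\xi\rangle$ therefore gives $\mathcal Q(\xi)=0$. By Lemma 3.2, $\xi=0$. Then $\pi=0$, so all $\mu_j$ vanish, as does $\delta\beta$. Since $\Lambda>0$, all $\delta s_j$ vanish.

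The implicit function theorem now gives a locally unique solution $\omega(x)$ of class $C^{r+1}$. This proves uniqueness and (1).

*Step 4: the additional derivative.* Along $\omega(x)$, the system of Step 2 is invertible and has $C^{r+1}$ coefficients. Its solution for a prescribed $\xi(t_0)$ is thus $C^{r+1}$ in $x$. Transporting it to the fixed time $t$ shows that $D_x\zeta_x(t)$ is $C^{r+1}$, which is (2). If $\Sigma=\Omega$, then (2.2) gives $Du(t_0,x)=p_x(t_0)$ almost everywhere, and (3) follows. ∎

## 4. The regularity of the mean field

**Definition 4.1.** Let $0\le k\le\infty$, and let $m_0=\rho\,dx$ with $\rho\in C_c^k(\Omega)$. An equilibrium is *regular* if, for every $x\in\operatorname{supp}\rho$, the optimal trajectory $\gamma_x$ from $(0,x)$ is regular. For such an equilibrium:

- $t$ is *critical* if $t=s_j(x)$ and $Ds_j(x)=0$ for some $x\in\operatorname{supp}\rho$ and $j\ge2$;
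- $t$ and $t'$ are *linked* if $t=s_i(x)$ and $t'=s_j(x)$ for some $x\in\operatorname{supp}\rho$ and distinct $i,j\ge2$;
- $d(t)\in\{0,1,\dots,\infty\}$ is the least number of links in a chain from $t$ to a critical time.

**Theorem 4.1.** *Assume (L) and (D), and consider a regular equilibrium.*

1. *For every $t\in[0,T]$, we have $\operatorname{reg}(t)\ge\min\{k+3,\,4d(t)+1\}$.*
2. *Let $x\in\operatorname{supp}\rho$, $t<T$ and $\gamma_x(t)\in\Omega$. Let $r\ge1$ be an integer with $\operatorname{reg}(s)\ge r$ at every junction $s>t$ of $\gamma_x$. Then $u(t,\cdot)$ is $C^{r+3}$ near $\gamma_x(t)$.*

**Corollary 4.1.** *Consider a regular equilibrium with $k<\infty$.*

1. *If no agent leaves the boundary after reaching it, then $\operatorname{reg}\ge k+3$ on $[0,T]$, and $u(t,\cdot)$ is $C^{k+6}$ near $\Omega\cap\operatorname{supp}m(t)$ for every $t<T$.*
2. *If $n=1$, then $\operatorname{reg}\ge k+3$ outside a finite set.*

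### 4.1. Proofs of Theorem 4.1 and Corollary 4.1

Both results come from the following bootstrap step.

**Lemma 4.1.** *Let $t$ be noncritical, and let $r$ be an integer with $1\le r\le k+1$. Suppose that $\operatorname{reg}(t)\ge r$ and that $\operatorname{reg}(t')\ge r-2$ for all $t'$ linked to $t$. Then $\operatorname{reg}(t)\ge r+2$.*

*Proof.* We must show that $\mathcal I(\tau)=\int\psi(\gamma_x(\tau))\rho(x)\,dx$ is $C^{r+2}$ on a neighborhood of $t$ independent of $\psi$. By a finite partition of unity, we may suppose that the weight $\rho$ in this integral is supported in a small neighborhood of a point $x_0\in\operatorname{supp}m_0$.

Along an arc of $X^\iota$ we have

$$
\frac{d^2}{d\tau^2}\psi(\gamma_x(\tau))=a^\iota(\tau,\zeta_x(\tau)),\qquad a^\iota=-X^\iota\langle D\psi,D_pH\rangle,
$$

and $a^\iota$ is of type $r$ near $t$. Since the trajectories are uniformly $C^{1,1}$, $\mathcal I''$ is the average of this expression.

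*Step 1: $t$ is not a junction of $\gamma_{x_0}$.* Locally, $\zeta_x(\tau)=\Phi^\iota_{t,\tau}(\zeta_x(t))$ for a single $\iota$. We can differentiate $\mathcal I''$ under the integral $r$ times.

*Step 2: new coordinates.* Suppose now that $t$ is a junction of $\gamma_{x_0}$. Fix $t_1$ in the interior of the first boundary arc, and put $y(x)=\gamma_x(t_1)\in\partial\Omega$. Theorem 3.1, applied on $[t_1,T]$, gives a family $\hat\zeta_y$ indexed by $y\in\partial\Omega$. By uniqueness, $\zeta_x=\hat\zeta_{y(x)}$ on $[t_1,T]$.

Let $\mathbf x(\sigma,y)$ be the position component of

$$
\Phi^0_{\sigma,0}\circ\Phi^1_{t_1,\sigma}\big(\hat\zeta_y(t_1)\big).\tag{4.1}
$$

Then $\mathbf x(s_1(x),y(x))=x$. The maps $\mathbf x$ and $(s_1,y)$ are $C^1$ between manifolds of dimension $n$, so they are mutually inverse local diffeomorphisms. In these coordinates,

$$
\rho\,dx=\tilde\rho(\sigma,y)\,d\sigma\,dy,\qquad \tilde\rho=(\rho\circ\mathbf x)\,|\det D\mathbf x| .
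$$

We will show that

$$
\mathcal I''(\tau)=\int_{\sigma<\tau}B^+(\tau,\sigma)\,d\sigma+\int_{\sigma>\tau}B^-(\tau,\sigma)\,d\sigma,\tag{4.2}
$$

where $B^\pm$ have compact support in $\sigma$, and $\partial_\tau^i\partial_\sigma^jB^\pm$ are continuous for $i\le r$ and $j\le r-1$. This suffices. Differentiating (4.2) gives the $C^{r-1}$ function $(B^+-B^-)(\tau,\tau)$ plus integrals of the same form, so $\mathcal I''\in C^r$ by induction.

*Step 3: $t=s_1(x_0)$.* By Lemma 2.1, the composition of flows in (4.1) is of type $r+1$ in $\sigma$. Hence $\tilde\rho$ has $\min\{k,r\}\ge r-1$ continuous derivatives in $\sigma$. Moreover,

$$
\zeta_x(\tau)=\begin{cases}\Phi^1_{t_1,\tau}(\hat\zeta_y(t_1)),&\tau>\sigma,\\ \Phi^0_{\sigma,\tau}\circ\Phi^1_{t_1,\sigma}(\hat\zeta_y(t_1)),&\tau<\sigma.\end{cases}
$$

Integration in $y$ gives (4.2). No assumption on the later junctions is used in this case.

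*Step 4: $t=s_j(x_0)$ with $j\ge2$.* The other junctions after $t_1$ are linked to $t$. So Theorem 3.1 applies on $[t_1,T]$ with the integer $\max\{1,r-2\}$. It shows that $\hat\zeta_y$ is $C^r$ in $y$ at each fixed time that is not a junction. By (4.1), the weight $\int\tilde\rho(\sigma,y)\,d\sigma$ is $C^{r-1}$ in $y$.

Fix times $t^-<t<t^+$ in the two arcs adjacent to $t$, with $t^-\ge t_1$. Extend these arcs by their own flows:

$$
\zeta^\pm(\tau,y)=\Phi^{\iota_\pm}_{t^\pm,\tau}\big(\hat\zeta_y(t^\pm)\big).
$$

These maps have continuous mixed derivatives of order up to $r$ in each of $\tau$ and $y$. Along the free one, $s_j(y)$ solves $\mathcal N=0$, and $\partial_\tau\mathcal N=\Lambda\,E\mathcal N>0$. Hence $s_j$ is $C^r$ in $y$.

Since $t$ is noncritical, $D_ys_j\ne0$. We may therefore use $\sigma=s_j(y)$ as one of the coordinates on $\partial\Omega$, with a Jacobian of class $C^{r-1}$. Integration in the remaining coordinates gives (4.2). ∎

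*Proof of Theorem 4.1.* We show by induction on $N$ that $d(t)\ge N$ implies $\operatorname{reg}(t)\ge\min\{k+3,4N+1\}$. This is known for $N=0$.

Let $d(t)\ge N+1$. Then $t$ is noncritical, and every linked time has $d\ge N$. Put $r^*=\min\{k+1,4N+3\}$. Lemma 4.1 applies with $r=\min\{\operatorname{reg}(t),r^*\}$ and gives $\operatorname{reg}(t)\ge r+2$. This forces $r=r^*$, so $\operatorname{reg}(t)\ge\min\{k+3,4N+5\}$, which proves (1). Part (2) is Theorem 3.1 on $[t,T]$. ∎

*Proof of Corollary 4.1.* In case (1) there are no critical times, so $d\equiv\infty$. By continuity and compactness, every point of $\operatorname{supp}m(t)$ has the form $\gamma_x(t)$ with $x\in\operatorname{supp}\rho$. Theorem 4.1 gives the claim.

In case (2), $y(x)$ is locally constant, and so are the junctions $s_j$ with $j\ge2$. They take finitely many values on $\operatorname{supp}\rho$, and $d=\infty$ at all other times. ∎

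### 4.2. Optimality of the exponents $k+3$ and $k+6$

Our examples share the following form. We write $x=(y,z)\in\mathbb R^{n-1}\times\mathbb R$. The domain is convex and lies in $\{z>0\}$, the cost $G$ does not depend on $m$, and, for some $\delta>0$,

$$
F(x,m)=V(x)+\delta z\int z'\,m(dx').\tag{4.3}
$$

This coupling is monotone in the sense of Lasry and Lions. The mean field acts through $q(t)=\delta\int z\,dm(t)$.

**Lemma 4.2.** *Suppose that $\int_0^T(L+V)\,dt+G$ is strongly convex, for the norm $\|\dot\gamma\|_{L^2}$, on admissible curves with a given initial point. Then the equilibrium is unique. Moreover, let $\gamma$ be admissible, touch $\partial\Omega$ only in $\{z=0\}$, and solve (2.1) with $\lambda,\beta\ge0$. Then $\gamma$ is optimal and satisfies (R1).*

*Proof.* The term $q(t)z$ is linear in $z$, so $J_0$ is strongly convex. Its derivative at $\gamma$ in the direction $\tilde\gamma-\gamma$ is $\int\lambda\tilde z\,dt+\beta\tilde z(T)\ge0$. This gives (R1).

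For uniqueness we use the Lasry–Lions argument. Given two equilibria, test the optimality of each against the other and add. The result is $\delta^{-1}\int(q_1-q_2)^2dt\le0$. So the two costs coincide, and so do their unique minimizers. ∎

Consider an agent that starts at height $z_0$, obeys $\ddot z=1+q$, and reaches $z=0$ tangentially at time $s_1$. Then, for $t\le s_1$,

$$
z(t)=\int_t^{s_1}(\sigma-t)(1+q(\sigma))\,d\sigma,\qquad z_0=Z(s_1),\qquad Z(s):=\int_0^s\sigma(1+q(\sigma))\,d\sigma .\tag{4.4}
$$

If this describes an open set of agents, then (2.2) gives $\partial_zu(0,\cdot)=\int_0^{s_1}(1+q)$ on that set. Hence

$$
\partial_{zz}u(0,y,z)=\frac1{Z^{-1}(z)}.\tag{4.5}
$$

We also write $R(z)=m_0(\{z'>z\})$.

**Proposition 4.1.** *For all $n\ge1$ and $0\le k<\infty$, there is a game as in Corollary 4.1(1) such that $\operatorname{reg}=k+3$ on an interval and $u(0,\cdot)$ is $C^{k+7}$ on no open subset of $\operatorname{supp}\rho$.*

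*Proof.* Take $L=|v|^2/2$, $V=G=z$, $\delta=1$ and $T=3$, and let $\Omega$ contain $\{|y|<2\}\times(0,3)$. Let $\rho=\rho_1(y)\rho_2(z)$ be a product of probability densities. Here $\rho_1$ is smooth and supported in the unit ball, while $\rho_2\in C^k$ has support $[1,2]$ and is $C^{k+1}$ on no subinterval of it.

Keep $y$ constant, let $z$ follow (4.4), and let $z=0$ afterwards. Since $q\ge0$, we have $s_1\le2$. The multipliers are $\lambda=1+q$ and $\beta=1$, so these curves are regular by Lemma 4.2. Averaging their accelerations gives

$$
q''=(1+q)\,R\circ Z .
$$

If $q$ were $C^{k+4}$ near a time with $Z\in(1,2)$, then $R$ would be $C^{k+2}$ on a subinterval of $(1,2)$. This is impossible, because $R'=-\rho_2$. Finally, by (4.5), local $C^{k+7}$ regularity of $u(0,\cdot)$ would give $Z\in C^{k+5}$, and so $q\in C^{k+4}$, near such a time. ∎

## 5. Dense echoes

A function is *piecewise $C^r$* if its domain splits into finitely many intervals on which it is $C^r$ up to the endpoints.

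**Theorem 5.1.** *There is a game of the form (4.3) in a smooth convex planar domain, with $L=|v|^2/2$, with $V,G\in C^\infty$ and with $\rho\in C_c^\infty(\Omega)$, whose equilibrium is unique and regular and has the following properties.*

1. *The function $q$ is piecewise $C^r$ for every $r$, but there is an open interval $I$ such that $q$ is $C^\infty$ on no subinterval of $I$.*
2. *The value function is $C^\infty$ on no open subset of $I\times\Omega$. Also, $u(0,\cdot)$ is $C^\infty$ on no open subset of a certain rectangle on which $\rho>0$.*

*Given $N\ge0$, the data can also be chosen so that $d(t)=N$ and $\operatorname{reg}(t)=4N+1$ at some time $t$.*

The population has four groups. One leaves the boundary at a single instant and creates a jump in $q''$. Agents in the other three leave the boundary and return to it, and their flights carry the echoes.

### 5.1. The game and its equilibrium

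Let $T=20$, and fix a smooth bounded convex domain $\Omega\subset\{z>0\}$ containing $(-100,900)\times(0,100)$. We choose a small $\kappa>0$, and then a small $\delta>0$ depending on $\kappa$. Take

$$
L=\frac{\dot y^2}{2\delta}+\frac{\dot z^2}2,\qquad V=\frac{2y}\delta+\alpha(y)z,\qquad G=\frac{g_1(y)}\delta+g_2(y)z .
$$

Using $y/\sqrt\delta$ as the first coordinate turns $L$ into $|v|^2/2$, so it is enough to treat these data.

We choose smooth $\alpha$ and $g_2$ as follows. For $i=0,1,2$, the function $y\mapsto\alpha(200i+y)$ equals $y$ on $[-15,15]$, is positive on $[15,30]$, and equals $1$ on $[30,150]$. In addition, $\alpha=1$ on $[550,\infty)$. The function $g_2$ equals $1$ for $y\le550$ and $-8$ for $y\ge600$.

For $w\in[1,4]$, put

$$
c_0=10,\quad c_1=10+\kappa(w-2),\quad c_2=10+\kappa(w-3),\qquad y_i^+(t,w)=(t-c_i)^2-\frac{w^2}3 .
$$

Choose a smooth $g_1$ with $g_1'=-20$ on $[600,\infty)$, with $|g_1''|\le1/40$, and with

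$$
g_1'\big(200i+y_i^+(T,w)\big)=-\partial_ty_i^+(T,w).\tag{5.1}
$$

This is possible for small $\kappa$. Indeed, $\partial_wy_i^+(T,w)\le-1/2$, and the prescribed values of $g_1'+20$ are $O(\kappa)$ in $C^1$.

Finally, let $\rho$ be a smooth probability density that is positive exactly on the rectangles

$$
\mathcal R_i=(200i+95,\,200i+99)\times(1,2)\quad(i=0,1,2),\qquad \mathcal R_*=(750,751)\times(24,33).
$$

The second derivative of the cost in a direction $(\xi_1,\xi_2)$ vanishing at $t=0$ is at least

$$
\frac1{2\delta}\int\dot\xi_1^2+\int\dot\xi_2^2-C\|\xi_1\|_\infty\big(\|\xi_1\|_\infty+\|\xi_2\|_\infty\big),
$$

with $C$ independent of $\delta$. So Lemma 4.2 applies for small $\delta$. The unique equilibrium has $0\le q\le C\delta$, and the necessary conditions become

$$
\ddot y=2+\delta\alpha'(y)z,\qquad \ddot z=(\alpha(y)+q)\,\mathbf 1_{z>0},\qquad\Lambda=\alpha(y)+q .\tag{5.2}
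$$

**Lemma 5.1.** *The equilibrium is regular, and the first arc of every agent obeys (4.4).*

1. *All agents from $\overline{\mathcal R_*}$ leave the boundary at one time $t_*$ and do not return. As $\delta\to0$, $t_*\to12$.*
2. *Agents from $\overline{\mathcal R_i}$ carry a label $w\in(1,4)$, which is a $C^1$ function of $y(0)$ with nonzero derivative. They leave the boundary at time $s_2(w)$, return at time $s_3(w)$, and stay until $T$. As $\delta\to0$, $s_2\to c_i-w$ and $s_3\to c_i+w$ in $C^1([1,4])$.*

*In particular, $t_*$ is the only critical time.*

*Proof.* By Lemma 4.2, it suffices to construct solutions of the necessary conditions with these arcs and with positive multipliers.

For $\overline{\mathcal R_*}$, take $y=y(0)+t^2-20t$, so that $y\ge650$ and $\alpha=1$. Let $z$ follow (4.4), with $s_1<9$. Let it leave the boundary at the time $t_*$ determined by $\int_{t_*}^T(1+q)=8$. Then $\dot y(T)=-g_1'$ and $\dot z(T)=-g_2$, as required.

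For $\overline{\mathcal R_i}$, subtract $200i$ from $y$ and drop the index $i$. We construct the trajectory backward. On $[s_3,T]$ take $(y,z)=(y^+(t,w),0)$. By (5.1), the terminal condition holds with $\beta=1$. Before $s_3$, continue in a $C^1$ way by the linear system

$$
\ddot y=2+\delta z,\qquad\ddot z=y+q,\tag{5.3}
$$

and impose $z(s_2)=\dot z(s_2)=0$.

When $\delta=0$ and $q=0$, these two conditions say that $\int_{s_2}^{s_3}y^+dt=\int_{s_2}^{s_3}t\,y^+dt=0$. They are solved by

$$
s_2=c-w,\qquad s_3=c+w,\qquad z=\tfrac1{12}\big((t-c)^2-w^2\big)^2 .
$$

The Jacobian in $(s_2,s_3)$ is $\pm(s_3-s_2)\,y^+(s_2)\,y^+(s_3)$, which is nonzero because $y^+=2w^2/3$ at both ends. Since $\|q\|_\infty\le C\delta$, the actual equations are a $C^1$-small perturbation of these. The implicit function theorem gives $s_2(w)$ and $s_3(w)$, with the stated convergence. The solution is $C^2$-close in time to the unperturbed one. Hence $z>0$ and $|y|<15$ on $(s_2,s_3)$, and (5.3) agrees with (5.2).

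Before $s_2$, continue $y$ in a $C^1$ way as

$$
y^-(t,w)=t^2+B(w)t+A(w).
$$

This function is $C^1$-close to $y^+$. In particular, $A$ is $C^1$-close to $100-w^2/3$, so it is a diffeomorphism onto an interval containing $[95,99]$ in its interior. The label is defined by $A(w)=y(0)$.

Let $z$ follow (4.4) up to $s_1\le2$ and vanish on $[s_1,s_2]$. This is consistent with (5.2), because $\alpha=1$ near $y^-$ on $[0,2]$. On both boundary arcs $1/2\le y\le150$, so $\Lambda>0$. ∎

### 5.2. A closed system for the mean field

Fix a group $i\in\{0,1,2\}$. Differentiating (5.3) and the matching conditions in $w$ gives

$$
\ddot y_w=\delta z_w,\qquad\ddot z_w=y_w,\qquad z_w(s_2)=z_w(s_3)=0,\qquad (y_w,\dot y_w)=(y_w^+,\dot y_w^+)\ \text{ at }s_3 .
$$

The last condition uses the continuity of $\dot y$ and $\ddot y$ at the junction. In the same way, $(y_w,\dot y_w)=(y_w^-,\dot y_w^-)$ at $s_2$.

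This linear problem does not involve $q$. It is uniquely solvable for $\delta=0$, hence for small $\delta$, and its solution is smooth in $(w,s_2,s_3,\kappa,\delta)$. Differentiating $\dot z(s_l(w),w)=0$ for $l=2,3$, we obtain

$$
\Lambda_ls_l'=(-1)^{l+1}M_l,\qquad A'=-P,\qquad B'=\tilde P,\tag{5.4}
$$

where

$$
\Lambda_2=y^-(s_2,w)+q(s_2),\qquad\Lambda_3=y^+(s_3,w)+q(s_3).
$$

Here $M_l=(-1)^l\dot z_w(s_l)$, $P$ and $\tilde P$ are $C^\infty$ functions of $(w,s_2,s_3)$.

For $\kappa=\delta=0$ we have $y_w=-2w/3$ and $z_w=\frac w3(t-s_2)(s_3-t)$. Thus $P=2w/3$ and $M_2=M_3=\frac w3(s_3-s_2)$. Put $Q_l=(-1)^lP/M_l$, and let $l'$ be the other index in $\{2,3\}$. In this limit, $Q_l=2/(s_{l'}-s_l)$. Therefore, for small parameters,

$$
P>0,\qquad M_l>0,\qquad \frac{\partial Q_l}{\partial s_{l'}}<0\qquad(l=2,3).\tag{5.5}
$$

Let $\bar\rho$ be the $y$-marginal of the initial density of the group. The labels have density $\bar\rho(A)P$. Let $\mathsf m,\mathsf y,\mathsf v,\mathsf z$ be the integrals of $1,y,\dot y,z$ over the agents of the group with $s_2<t<s_3$. By (5.4), the flux $\mathsf j=\mathsf m'$ is

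$$
\mathsf j(t)=\bar\rho(A)\,\Lambda_l\,Q_l(w,s_2,s_3)\qquad\text{when }t=s_l(w).\tag{5.6}
$$

It vanishes at all other times, and for $w$ near $1$ or $4$. The ranges of $s_2$ and $s_3$ are disjoint, being close to $[6,9]$ and $[11,14]$.

Let $\bar y(t)$ and $\bar v(t)$ be the values of $y$ and $\dot y$ for the label that has a junction at time $t$. Then

$$
\mathsf m'=\mathsf j,\qquad\mathsf y'=\bar y\,\mathsf j+\mathsf v,\qquad\mathsf v'=\bar v\,\mathsf j+2\mathsf m+\delta\mathsf z,\qquad\mathsf z''=\mathsf y+q\,\mathsf m .\tag{5.7}
$$

Adding the first arcs and the last arc of the fourth group gives

$$
q''=\delta\sum_{i=0}^2\mathsf z_i''+\delta(1+q)\big(R\circ Z+m_0(\mathcal R_*)\,\mathbf 1_{t>t_*}\big).\tag{5.8}
$$

**Lemma 5.2.** *For every $r$, the functions $q,s_2,s_3,A,B$ and the functions in (5.7) are piecewise $C^r$.*

*Proof.* The function $q$ is continuous. Suppose that it is piecewise $C^r$. Since $s_2$ and $s_3$ are strictly monotone, $[1,4]$ splits into finitely many intervals on which (5.4) is a differential equation with a $C^r$ right-hand side. So $s_2,s_3,A,B$ are piecewise $C^{r+1}$. The functions in (5.6) and (5.7) are then piecewise $C^r$. By (5.8), $q$ is piecewise $C^{r+2}$, and we conclude by induction. ∎

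### 5.3. Propagation of jumps

By Lemma 5.2, these functions have one-sided derivatives of all orders at every point. Write $[f]$ for the right limit minus the left limit. The *order* of $f$ at a point is the least $r$ with $[f^{(r)}]\ne0$, or $\infty$ if there is none.

We use the following consequences of the chain rule. A smooth function of several functions has order at least the minimum of their orders. The same holds for a composition with a $C^1$ diffeomorphism, and inverting such a diffeomorphism preserves its order. Taking a continuous primitive raises the order by one.

Let $o(t)$ be the order of $q$ at $t$. By (5.8), $o\ge2$ everywhere and $[q''](t_*)>0$. Call the link between $s_2(w)$ and $s_3(w)$ *effective* if $\bar\rho(A(w))>0$. Each time belongs to at most three links, one for each group.

**Lemma 5.3.** *Let $t\ne t_*$, and let $r\ge2$ be even. Suppose that $o(t')\ge r$ for all $t'$ effectively linked to $t$. Then $o(t)\ge r+4$, and*

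$$
[q^{(r+4)}](t)=\sum C_{t,t'}\,[q^{(r)}](t'),
$$

*where the sum runs over the effective links at $t$ and all the coefficients are positive.*

*Proof.*

*Step 1: orders.* Put $e=o(t)$. Consider an effective link, with $t=s_l(w)$ and $t'=s_{l'}(w)$. By (5.4), the least order $e_0$ of $s_2,s_3,A,B$ at $w$ satisfies $e_0\ge1+\min\{e_0,e,r\}$. Hence $e_0\ge1+\min\{e,r\}$, and the same bound holds for $M_2,M_3,P,\tilde P$ along the solution.

The equations for $A$, $B$ and $s_l$ do not contain $q(s_{l'})$. So these three functions have order at least $\min\{e+1,r+2\}$, and so do $s_l^{-1}$, $\bar y$ and $\bar v$. By (5.6), the functions $\mathsf j$, $\bar y\,\mathsf j$ and $\bar v\,\mathsf j$ have order at least $\min\{e,r+1\}$ at $t$.

For a group without an effective link at $t$, these last three functions have infinite order. Indeed, $\bar\rho$ is smooth and is positive exactly on an interval, so all its derivatives vanish wherever it vanishes.

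In both cases, (5.7) shows that $\mathsf m,\mathsf y,\mathsf v$ have order at least $\min\{e+1,r+2\}$. Then (5.8) shows that $q''$ has order at least $\min\{e,r+2\}$. Thus $e\ge\min\{e+2,r+4\}$, which means that $e\ge r+4$.

*Step 2: the leading jump.* For an effective link, regard all quantities as functions of time through $w=s_l^{-1}$. Let $\theta=s_{l'}\circ s_l^{-1}$. By (5.4),

$$
\theta'=-\frac{M_{l'}\Lambda_l}{M_l\Lambda_{l'}}<0 .
$$

Every term on the right has order at least $r+1$, except possibly the summand $q\circ\theta$ in $\Lambda_{l'}$. Since $\theta$ is decreasing and $r$ is even, $[(q\circ\theta)^{(r)}](t)=-|\theta'|^r[q^{(r)}](t')$. Therefore

$$
[\theta^{(r+1)}](t)=-\frac{|\theta'|^{r+1}}{\Lambda_{l'}}\,[q^{(r)}](t').
$$

Next, (5.6) and (5.7) give

$$
\mathsf z'''=\bar\rho(A)\,\Lambda_l^2\,Q_l+\mathsf v+q'\mathsf m .
$$

By Step 1, everything on the right has order at least $r+2$, except possibly the argument $s_{l'}=\theta$ of $Q_l$. Hence

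$$
[\mathsf z^{(r+4)}](t)=-\bar\rho(A)\,\frac{\Lambda_l^2}{\Lambda_{l'}}\,\frac{\partial Q_l}{\partial s_{l'}}\,|\theta'|^{r+1}\,[q^{(r)}](t').
$$

By (5.5), the coefficient is positive for both $l=2$ and $l=3$. Groups without an effective link contribute no jump of this order, and neither does the last term of (5.8). Summing over the groups proves the lemma. ∎

### 5.4. Proof of Theorem 5.1

*Step 1: echoes never cancel.* Let $d^\circ(t)$ be the least number of effective links in a chain from $t$ to $t_*$. By Lemma 5.3 and induction, $d^\circ(t)\ge N$ implies $o(t)\ge4N+2$.

We claim that $[q^{(4N+2)}](t)>0$ when $d^\circ(t)=N$. This holds for $N=0$. For $N\ge1$, apply Lemma 5.3 with $r=4N-2$. There is at least one neighbor with $d^\circ=N-1$. By induction each such neighbor contributes a positive term, and the other neighbors contribute zero. Thus

$$
o(t)=4d^\circ(t)+2\qquad\text{for all }t\in(0,T).\tag{5.9}
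$$

*Step 2: echoes are dense.* Let $\theta_i=s_2\circ s_3^{-1}$ for group $i$. On $I_0=[11.9,13.1]$ define

$$
f_1=\theta_0^{-1}\circ\theta_1,\qquad f_2=\theta_0^{-1}\circ\theta_2 .
$$

Each map follows one link backward in time and one link forward. These links are effective, because their labels lie close to $[1.9,3.1]$, while $\bar\rho(A)>0$ on an interval close to $(\sqrt3,\sqrt{15})$.

By Lemma 5.1, as $\delta\to0$ the maps $f_1$ and $f_2$ converge in $C^1$ to the homotheties of ratio $\frac{1-\kappa}{1+\kappa}$ centered at $12$ and $13$. For small $\kappa$ and then small $\delta$, they are therefore contractions of $I_0$ into itself, $t_*\in I_0$, and

$$
I_1:=[12.1,12.9]\subset f_1(I_1)\cup f_2(I_1).
$$

For every $N$, each $t\in I_1$ can then be written as $f_{i_1}\circ\dots\circ f_{i_N}(t_N)$ with $t_N\in I_1$. The points $f_{i_1}\circ\dots\circ f_{i_N}(t_*)$ converge to $t$ and have finite $d^\circ$. Applying $\theta_0$, we see that the times with finite $d^\circ$ are also dense in $I=(7.2,7.8)$. With (5.9) and Lemma 5.2, this proves (1).

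*Step 3: the value function.* The function $u$ is a viscosity solution of the first equation in (1.1) [8, Proposition 4.1]. If it were $C^\infty$ on an open subset of $I\times\Omega$, then $V(x)+zq(t)$ would be $C^\infty$ there. Since $z>0$, this contradicts (1).

For small $\delta$ we have $(26,30)\subset Z(I)$. By (4.5), smoothness of $u(0,\cdot)$ on an open subset of $(750,751)\times(26,30)$ would make $Z$, and hence $q$, smooth on a subinterval of $I$. This proves (2).

*Step 4: equality in (1.2).* As $\kappa,\delta\to0$, the maps $\theta_i$ and their inverses tend uniformly to $t\mapsto20-t$. Given $N$, we can therefore choose the parameters so that all chains of at most $N$ links from $t_*$ stay within $0.1$ of $\{8,12\}$. These chains use only effective links, so $d=d^\circ$ on $\{d\le N\}$.

Each time has finitely many neighbors, and $\{d^\circ<\infty\}$ is infinite. So some $t$ has $d^\circ(t)=N$, and hence $d(t)=N$. By (5.9), $\operatorname{reg}(t)\le4N+1$. Theorem 4.1 gives the reverse inequality. ∎

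## 6. Appendix: proof of Lemma 3.2

Suppose first that $\langle Db(\gamma),\xi\rangle=0$ on a neighborhood of the contact set. Shrink this neighborhood so that $\gamma$ stays, on it, in the region where $b$ is the oriented distance. Let $\chi$ be a smooth cutoff supported there and equal to $1$ near the contact set. Put

$$
\gamma_\varepsilon=\gamma+\varepsilon\xi-\chi\,\big(b(\gamma+\varepsilon\xi)-b(\gamma)\big)\,Db(\gamma+\varepsilon\xi).
$$

Then $\gamma_\varepsilon(t_0)=x_0$, and $\gamma_\varepsilon=\gamma+\varepsilon\xi+O(\varepsilon^2)$ in the Lipschitz norm. Where $\chi=1$ we have $b(\gamma_\varepsilon)=b(\gamma)$. Elsewhere, $\gamma$ is at a positive distance from $\partial\Omega$. So $\gamma_\varepsilon$ is admissible for small $\varepsilon$.

Let $\tilde J$ be the functional with running cost $\tilde f$ and terminal cost $\tilde g$. Since $b(\gamma_\varepsilon)=0$ on the contact set, $\tilde J[\gamma_\varepsilon]=J_{t_0}[\gamma_\varepsilon]$. By (3.1), the first variation of $\tilde J$ at $\gamma$ vanishes on all Lipschitz variations that are zero at $t_0$. Therefore

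$$
J_{t_0}[\gamma_\varepsilon]-J_{t_0}[\gamma]=\tfrac12\varepsilon^2\mathcal Q(\xi)+o(\varepsilon^2),
$$

and (R1) gives the inequality.

In the general case, let $\chi_\varepsilon$ be a cutoff with slope at most $1/\varepsilon$ that equals $1$ within distance $\varepsilon$ of the contact set and vanishes beyond distance $2\varepsilon$. The functions $\chi_\varepsilon\langle Db(\gamma),\xi\rangle Db(\gamma)$ are uniformly Lipschitz and vanish outside a set of measure $O(\varepsilon)$, so they tend to zero in $H^1$. Subtracting them from $\xi$ reduces the claim to the first case, since $\mathcal Q$ is continuous on $H^1$. ∎

## References

[1] Y. Achdou, J. Han, J.-M. Lasry, P.-L. Lions, B. Moll, *Income and wealth distribution in macroeconomics: a continuous-time approach*, Rev. Econ. Stud. 89 (2022).

[2] P. Albano, V. Basco, P. Cannarsa, *The distance function in the presence of an obstacle*, arXiv:2103.14960.

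[3] P. Albano, P. Cannarsa, C. Sinestrari, *Obstacles and singularities of Riemannian distance functions*, arXiv:2606.24397.

[4] A. Bellen, M. Zennaro, *Numerical Methods for Delay Differential Equations*, Oxford University Press, 2003.

[5] J. F. Bonnans, A. Hermant, *Well-posedness of the shooting algorithm for state constrained optimal control problems with a single constraint and control*, SIAM J. Control Optim. 46 (2007).

[6] P. Cannarsa, R. Capuani, *Existence and uniqueness for Mean Field Games with state constraints*, arXiv:1711.01063.

[7] P. Cannarsa, R. Capuani, P. Cardaliaguet, *$C^{1,1}$-smoothness of constrained solutions in the calculus of variations with application to mean field games*, arXiv:1806.08966.

[8] P. Cannarsa, R. Capuani, P. Cardaliaguet, *Mean Field Games with state constraints: from mild to pointwise solutions of the PDE system*, arXiv preprint, December 2018.

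[9] P. Cannarsa, W. Cheng, C. Mendico, K. Wang, *Weak KAM approach to first-order Mean Field Games with state constraints*, arXiv:2004.06505.

[10] Y. Han, *Global semiconcavity of solutions to first-order Hamilton–Jacobi equations with state constraints*, arXiv:2205.01615.

[11] M. Huang, R. P. Malhamé, P. E. Caines, *Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle*, Commun. Inf. Syst. 6 (2006).

[12] J. E. Hutchinson, *Fractals and self similarity*, Indiana Univ. Math. J. 30 (1981).

[13] J.-M. Lasry, P.-L. Lions, *Mean field games*, Jpn. J. Math. 2 (2007).

[14] K. Malanowski, H. Maurer, *Sensitivity analysis for state constrained optimal control problems*, Discrete Contin. Dyn. Syst. 4 (1998).

[15] H. Mitake, P. Ni, *Optimal semiconcavity with fractional modulus for Hamilton–Jacobi equations with Neumann boundary conditions*, arXiv:2605.23248.

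[16] J. Rauch, M. Reed, *Jump discontinuities of semilinear, strictly hyperbolic systems in two variables: creation and propagation*, Comm. Math. Phys. 81 (1981).
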